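# Singular Squared Slack Variables in Nonlinear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order cone constraint can be replaced by an equation stating that the constraint value is the Jordan square of a slack vector. A nonzero point on the axis of a cone of dimension at least three has a whole sphere of square roots, and the known equivalence results exclude these roots. We ask when the reformulation is reliable at all roots. The answer depends on an integer $\kappa$, defined by ranks of the Jacobians of the $a$ constraints that lie on their axes. Under Robinson's constraint qualification, and if none of these Jacobians vanishes, local minimizers of the reformulation yield Karush-Kuhn-Tucker points of the original problem for every objective if and only if $\kappa\ge2$. Under nondegeneracy, $\max\{\kappa,0\}$ is the codimension, in the product of the spheres, of the roots where linear independence fails. If moreover $1\le\kappa<\infty$ and the constraints are $C^2$, the slack equations are Hölder metrically regular of order $1/(2\lfloor a/\kappa\rfloor)$ at every root. This order is sharp for every $a$ and $\kappa$, even for affine constraints. For planar distance constraints with generic bounds, spurious local minimizers are absent for all smooth convex objectives exactly when the graph satisfies Laman's sparsity condition.

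**Keywords:** Hölder metric regularity, nonlinear second-order cone programming, Rado's theorem, slack variables, spurious local minimizers.

## 1 Introduction

Squared slack variables turn inequalities into equations. In *nonlinear programming* (NLP), they create additional stationary points [6], but they preserve local minimizers and the *linear independence constraint qualification* (LICQ). In particular, an inactive constraint has no local effect on the reformulation.

Fukuda and Fukushima [4] applied the technique to *nonlinear second-order cone programming* (NSOCP), writing $g_i(x)=y_i\circ y_i$ with the Jordan product. They related the Karush-Kuhn-Tucker (KKT) points, second-order sufficient conditions and regularity conditions of the two problems. One kind of slack vector is left out of their equivalence. If $g_i(x)$ lies on the axis of its cone, it has a sphere of square roots with first entry zero. These roots are removed by [4, Assumption 3.10], and [4, Example 4.3] shows that LICQ can fail at them although the constraint is inactive.

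The analysis was later extended to semidefinite and symmetric cones [11, 12], and to the exponential cone with a different parametrization [10]. For symmetric matrix slacks, Ding and Wright [2] showed that local minimizers and second-order points transfer under an eigenvalue condition, which is the counterpart of the above assumption. They also gave counterexamples without it. Levin, Kileel and Boumal [8] proved that a smooth parametrization preserves local minimizers for all objectives exactly where it is open, and the Jordan square is not open at the excluded roots. These results identify the dangerous roots. However, the root is chosen by the solver, while the user only chooses the problem.

Here we ask which conditions on the *original problem* make the reformulation reliable at *every* root. To each feasible point we associate a number $\kappa\in\mathbb Z\cup\{\infty\}$, computed from first derivatives, and we obtain three thresholds.

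- At a nondegenerate point, LICQ holds at all roots if and only if $\kappa=\infty$.
- Under Robinson's constraint qualification, local minimizers of the reformulation give KKT points if $\kappa\ge2$. This is also necessary, provided that no constraint on its axis has a vanishing Jacobian transversal to the axis.
- At a nondegenerate point, the slack equations are stable under perturbations if $\kappa\ge1$, and we find the sharp Hölder order. This is also necessary for affine constraints at strictly feasible points.

The linear algebra behind the second threshold is known in other settings. The inequalities $\kappa\ge2$ are a linear form of Postnikov's dragon marriage condition [14]. They appear in Li's study of rational maps to products of projective spaces [9] and, for graphs, in the work of Whiteley [18] and Martin [13] on drawings with prescribed edge directions. To our knowledge, their role in optimization is new. So is the stability theorem, which needs a uniform quantitative version of that linear algebra.

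Section 2 describes the square roots and defines $\kappa$. Section 3 treats local minimizers. Section 4 treats LICQ and stability, and ends with the main theorem. Section 5 gives examples, and Section 6 contains final remarks.

## 2 Preliminaries

We use the Euclidean inner product and norm, and write $z=(z_0,\bar z)$, where $z_0$ is the first entry of $z$. The Jacobian of a mapping $q$ is $Jq$. The interior of a cone and its boundary without the origin are denoted by $\operatorname{int}$ and $\operatorname{bd}^+$. The letter $C$ stands for a positive constant that may change from line to line.

Let $\mathcal K_i:=\{z\in\mathbb R^{m_i}:z_0\ge\|\bar z\|\}$, let $f:\mathbb R^n\to\mathbb R$ be $C^1$, and let $g_i=(g_{i0},\bar g_i):\mathbb R^n\to\mathbb R^{m_i}$ be $C^2$. The NSOCP problem is

$$\underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g_i(x)\in\mathcal K_i,\quad i=1,\dots,r.\tag{P1}$$

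The Jordan product is $w\circ z:=(\langle w,z\rangle,\,w_0\bar z+z_0\bar w)$, and $\operatorname{Arw}(w)$ is the symmetric matrix of $z\mapsto w\circ z$. Since $\mathcal K_i$ is the set of Jordan squares, (P1) has the reformulation

$$\underset{x,y}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad F(x,y):=\big(g_i(x)-y_i\circ y_i\big)_{i=1}^r=0.\tag{P2}$$

We call $y$ a *root* of $g(x)$ if $F(x,y)=0$. A vector $w\in\mathbb R^{m_i}$ is *equatorial* if $m_i\ge3$, $w_0=0$ and $\bar w\ne0$. Its *direction* is $\bar w/\|\bar w\|$.

**Lemma 2.1.** *Let $w^*\in\mathbb R^{m_i}$ and $z^*:=w^*\circ w^*$.*

*(a) The kernel of $\operatorname{Arw}(w^*)$ is $\mathbb R^{m_i}$ if $z^*=0$, and $\mathbb R\,(1,-\bar z^*/\|\bar z^*\|)$ if $z^*\in\operatorname{bd}^+(\mathcal K_i)$. It is $\{(0,\lambda):\lambda\perp\bar w^*\}$ if $w^*$ is equatorial, and $\{0\}$ otherwise.*

*(b) If $w^*$ is not equatorial, every neighborhood of $w^*$ contains a square root of each $z\in\mathcal K_i$ sufficiently close to $z^*$.*

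*(c) If $w^*$ is equatorial, then $(s,t,u):=(\|w\|^2,\,2w_0\|\bar w\|,\,\bar w/\|\bar w\|)$ are smooth local coordinates at $w^*$, with $u$ in the unit sphere. In these coordinates, $w\circ w=(s,tu)$.*

*Proof.* The case $m_i=1$ is trivial. For $m_i\ge2$, we have $z_0^*\pm\|\bar z^*\|=(|w_0^*|\pm\|\bar w^*\|)^2$. The eigenvalues of $\operatorname{Arw}(w^*)$ are $w_0^*\pm\|\bar w^*\|$, and $w_0^*$ with multiplicity $m_i-2$. This gives the dimensions of the kernels in (a), and substitution shows that the listed vectors belong to them.

If $z^*\in\operatorname{int}(\mathcal K_i)$, item (b) follows from the inverse function theorem. Otherwise, the only square roots of $z^*$ are $\pm w^*$. Since $\|w\|^2=(w\circ w)_0$, square roots of points tending to $z^*$ are bounded and accumulate only at $\pm w^*$. It then suffices to adjust their signs.

For (c), the Jacobian of $(w_0,\rho)\mapsto(w_0^2+\rho^2,2w_0\rho)$ is nonsingular when $w_0=0<\rho$. ∎

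Thus, near an equatorial root, $\bar g_i(x)$ is confined to a thin double cone. For a unit vector $u$ and $\tau>0$, let $P_u:=I-uu^\top$ and

$$D(u,\tau):=\{z:\|P_uz\|\le\tau|\langle z,u\rangle|\}.$$

Every $z\in D(u,\tau)$ can be written as

$$z=t'u',\qquad\|u'\|=1,\quad\|u'-u\|\le\tau,\quad|t'-\langle z,u\rangle|\le\|P_uz\|.\tag{2.1}$$

Indeed, take $t'=\operatorname{sign}(\langle z,u\rangle)\|z\|$, with $u'=u$ if $z=0$.

From now on, $x^*$ is a feasible point of (P1). Let $\mathcal I_0$, $\mathcal I_B$ and $\mathcal I_I$ be the sets of indices for which $g_i(x^*)$ is zero, in $\operatorname{bd}^+(\mathcal K_i)$, and in $\operatorname{int}(\mathcal K_i)$, respectively. Near $x^*$, feasibility means $h(x)\in\mathcal C$, where

$$h(x):=\Big(\big(g_i(x)\big)_{i\in\mathcal I_0},\ \big(g_{i0}(x)-\|\bar g_i(x)\|\big)_{i\in\mathcal I_B}\Big),\qquad\mathcal C:=\prod_{i\in\mathcal I_0}\mathcal K_i\times\mathbb R_+^{\mathcal I_B}.$$

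Note that $h(x^*)=0$ and that $\mathcal C$ is self-dual. Put

$$H:=Jh(x^*),\qquad T:=\{d:Hd\in\mathcal C\},\qquad L:=\ker H.$$

The usual notions [1] take the following form. The point $x^*$ is a *KKT point* if $\nabla f(x^*)\in H^\top\mathcal C$, and it is *nondegenerate* if $H$ is surjective. *Robinson's constraint qualification* holds if $Hd\in\operatorname{int}(\mathcal C)$ for some $d$. In that case, $T$ has nonempty interior and its dual cone is $H^\top\mathcal C$.

Equatorial roots occur exactly for the *axial* indices

$$\mathcal I_A:=\{i\in\mathcal I_I:m_i\ge3,\ \bar g_i(x^*)=0\},\qquad a:=|\mathcal I_A|.$$

Given a root $y^*$, we let $\mathcal I_E\subseteq\mathcal I_A$ index its equatorial blocks. For $i\in\mathcal I_A$, let $A_i:=J\bar g_i(x^*)$. For $S\subseteq\mathcal I_A$ and unit vectors $u_i\in\mathbb R^{m_i-1}$, we write

$$V_S:=\prod_{i\in S}\mathbb R^{m_i-1},\qquad A_Sd:=(A_id)_{i\in S},\qquad U_S:=\prod_{i\in S}\mathbb Ru_i.$$

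**Definition 2.2.** *Let $\delta(S)$ be the codimension of $A_SL$ in $V_S$. The axial index of $x^*$ is*

$$\kappa=\kappa(x^*):=\min\{|S|+1-\delta(S):S\subseteq\mathcal I_A,\ \delta(S)>0\},$$

*with $\kappa=\infty$ if there is no such $S$.*

A finite $\kappa$ is at most $a$. For $j\in\{0,1\}$, we have

$$\kappa\ge j+1\iff\dim A_SL\ge j+\sum_{i\in S}(m_i-2)\quad\text{for all nonempty }S\subseteq\mathcal I_A.\tag{2.2}$$

Since $S\mapsto\dim A_SL$ is submodular, both conditions can be tested with polynomially many rank computations [5].

## 3 Relation Between Local Minimizers and KKT Points

It is stated in [4, Section 2] that local minimizers of (P2) give local minimizers of (P1). As in the semidefinite case [2], this needs a restriction on the root. Take $g(x)=(1,x_1,x_2)$, $f(x)=x_1^2-x_2^2$ and $y^*=(0,1,0)$. Then $(0,y^*)$ is a local minimizer of (P2), because nearby feasible points satisfy $|x_2|\le|x_1|$. Yet $0$ is a saddle point of $f$, and here $\kappa=\infty$.

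The conclusion to look for is therefore that $x^*$ is a KKT point. For convex problems, this already gives global optimality. The argument of the next lemma is that of Li [9, Proposition 2.1].

**Lemma 3.1.** *Assume that $\kappa\ge2$. For any $S\subseteq\mathcal I_A$, unit vectors $u_i$ and $\tau>0$, there is $v\in L$ with $A_iv\in\operatorname{int}D(u_i,\tau)$ for all $i\in S$.*

*Proof.* We use induction on $|S|$, the empty case being trivial. For $S\ne\emptyset$, we have $\delta(S)<|S|=\dim U_S$. So there is $v^1\in L$ with $0\ne A_Sv^1\in U_S$. Let $v^2$ be given by the induction hypothesis for the proper subset $\{i\in S:A_iv^1=0\}$. Nonzero multiples of $u_i$ are interior to $D(u_i,\tau)$, so $v=v^1+\varepsilon v^2$ works for small $\varepsilon>0$. ∎

**Proposition 3.2.** *Assume Robinson's constraint qualification and $\kappa\ge2$. If $(x^*,y^*)$ is a local minimizer of (P2), then $x^*$ is a KKT point of (P1).*

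*Proof.* For $i\in\mathcal I_E$, let $u_i$ be the direction of $y_i^*$. By Lemma 2.1(b), (c) and (2.1), there is $\tau>0$ such that $f(x)\ge f(x^*)$ for all $x$ near $x^*$ satisfying

$$h(x)\in\mathcal C,\qquad\bar g_i(x)\in D(u_i,\tau),\quad i\in\mathcal I_E.\tag{3.1}$$

Suppose that $x^*$ is not a KKT point. Then $T$ contains a descent direction $d^0$ of $f$. By Robinson's condition, we may perturb it so that $Hd^0\in\operatorname{int}(\mathcal C)$.

Take $v$ from Lemma 3.1 with $S=\mathcal I_E$. The double cones are symmetric, so we may assume that $\langle\nabla f(x^*),v\rangle\le0$. For small $\varepsilon>0$, the vector $d:=v+\varepsilon d^0$ satisfies

$$Hd\in\operatorname{int}(\mathcal C),\qquad A_id\in\operatorname{int}D(u_i,\tau)\ \ (i\in\mathcal I_E),\qquad\langle\nabla f(x^*),d\rangle<0.$$

Hence, for small $\alpha>0$, the point $x^*+\alpha d$ satisfies (3.1) and has a smaller objective value. This is a contradiction. ∎

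For the converse, we use Rado's theorem [15]: finitely many subspaces $W_i$ contain linearly independent vectors $w_i\in W_i$ if and only if $\dim\sum_{i\in S}W_i\ge|S|$ for every index subset $S$.

**Lemma 3.3.** *If $\kappa\le1$, there are a nonempty $Z\subseteq\mathcal I_A$ and unit vectors $u_i$, $i\in Z$, such that $A_ZL\cap U_Z=\{0\}$.*

*Proof.* Let $Z$ be a minimal nonempty set with $\delta(Z)\ge|Z|$. Let $W_i$ be the image of the $i$-th factor of $V_Z$ in $V_Z/A_ZL$. For nonempty $S\subseteq Z$, the quotient of this space by $\sum_{i\in S}W_i$ is $V_{Z\setminus S}/A_{Z\setminus S}L$. By minimality,

$$\dim\sum_{i\in S}W_i=\delta(Z)-\delta(Z\setminus S)\ge|Z|-|Z\setminus S|=|S|.$$

Rado's theorem gives vectors $u_i$ that are linearly independent modulo $A_ZL$. It remains to normalize them. ∎

**Proposition 3.4.** *Assume Robinson's constraint qualification, $\kappa\le1$, and $A_i\ne0$ for all $i\in\mathcal I_A$. Then there are a root $y^*$ and a strongly convex quadratic $f$ such that $(x^*,y^*)$ is a local minimizer of (P2), but $x^*$ is not a KKT point of (P1). If $g$ is affine, $f$ can also be taken linear.*

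*Proof.* We first find $Z\subseteq\mathcal I_A$, unit vectors $u_i$ for $i\in Z$, a vector $c=H^\top\mu$ with $\mu\in\mathcal C$, and $d^0\in T$ such that

$$\langle c,d^0\rangle=0,\qquad A_Zd^0\ne0,\qquad\{d\in T:\langle c,d\rangle=0,\ A_Zd\in U_Z\}=L\cap\ker A_Z.\tag{3.2}$$

*Case 1.* Suppose that $A_iL\ne\{0\}$ for all $i\in\mathcal I_A$. Take $Z$ and $u_i$ from Lemma 3.3, any $\mu\in\operatorname{int}(\mathcal C)$, and any $d^0\in L\setminus\ker A_Z$. Then $T\cap c^\perp=L$, and (3.2) holds.

*Case 2.* Suppose that $A_iL=\{0\}$ for some $i$, and let $Z=\{i\}$. The closed cone $T\cap L^\perp$ is pointed and spans $L^\perp$, and $A_i$ does not vanish on $L^\perp$. Such a cone is the closed convex hull of its exposed rays [17, Section 18]. So it has an exposed ray $\mathbb R_+d^0$ with $A_id^0\ne0$. In other words, $T\cap c^\perp=L+\mathbb R_+d^0$ for some $c$ in the dual cone of $T$. Any unit vector $u_i\perp A_id^0$ now gives (3.2).

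Consider the continuous, positively homogeneous function

$$\psi(d):=\operatorname{dist}(Hd,\mathcal C)+\max\{0,\langle c,d\rangle\}+\sum_{i\in Z}\|P_{u_i}A_id\|.$$

By (3.2), it vanishes exactly on the subspace $N:=L\cap\ker A_Z$. It is also invariant under translations by $N$. Compactness of the unit sphere of $N^\perp$ gives $\|A_Zd\|\le\beta_0\psi(d)$ for some $\beta_0>0$ and all $d$. Since $-\langle c,d\rangle\le\|\mu\|\operatorname{dist}(Hd,\mathcal C)$, we obtain

$$\|A_Zd\|\le\beta_0\Big(\langle c,d\rangle+(1+\|\mu\|)\operatorname{dist}(Hd,\mathcal C)+\sum_{i\in Z}\|P_{u_i}A_id\|\Big).\tag{3.3}$$

Choose a root with $y_i^*=(0,\sqrt{g_{i0}(x^*)}\,u_i)$ for $i\in Z$, and let $\tau:=1/(2\beta_0|Z|)$. Let $(x,y)$ be feasible for (P2) and close to $(x^*,y^*)$, and put $d:=x-x^*$. Then $h(x)\in\mathcal C$, and $\bar g_i(x)=2y_{i0}\bar y_i\in D(u_i,\tau)$ for $i\in Z$. Taylor's formula yields

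$$\operatorname{dist}(Hd,\mathcal C)\le C\|d\|^2,\qquad\|P_{u_i}A_id\|\le\tau\|A_id\|+C\|d\|^2.$$

If $g$ is affine, the quadratic terms can be omitted, because $\bar g_i(x)=A_id$ and, by convexity, $d\in T$. Substituting in (3.3), we get

$$\|A_Zd\|\le2\beta_0\langle c,d\rangle+\beta_1\|d\|^2$$

for some $\beta_1>0$, with $\beta_1=0$ allowed in the affine case. Let $w:=A_Zd^0/\|A_Zd^0\|$ and define

$$f(x):=\langle2\beta_0c-A_Z^\top w,\ x-x^*\rangle+\beta_1\|x-x^*\|^2.$$

Then $f(x)\ge0=f(x^*)$ at all feasible points of (P2) near $(x^*,y^*)$. On the other hand, $d^0\in T$ and $\langle\nabla f(x^*),d^0\rangle=-\|A_Zd^0\|<0$. So $x^*$ is not a KKT point. ∎

The assumption $A_i\ne0$ cannot simply be dropped: a constant constraint $g_i\equiv(1,0,0)$ forces $\kappa\le0$ without affecting the minimizers.

**Corollary 3.5.** *Let $g$ be affine and satisfy Slater's condition, with $\bar g_i\not\equiv0$ whenever $m_i\ge3$. The following statements are equivalent.*

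*(a) For every convex $C^1$ function $f$, all local minimizers of (P2) are global.*

*(b) For every linear $f$, all local minimizers of (P2) are global.*

*(c) We have $\kappa(x)\ge2$ at every feasible point $x$ of (P1).*

*Proof.* Robinson's condition holds at every feasible point, and for convex $f$ the KKT points are the global minimizers. Apply Propositions 3.2 and 3.4. ∎

## 4 Regularity and Stability of the Reformulation

We first give the geometric meaning of $\kappa$. Let $\mathbb S$ be the product of the unit spheres of $\mathbb R^{m_i-1}$, $i\in\mathcal I_A$. Let $\Lambda:=(A_{\mathcal I_A}L)^\perp$, and let $\Lambda_S$ consist of its elements whose blocks outside $S$ vanish. Then $\dim\Lambda_S=\delta(S)$. Define the semialgebraic set

$$\Sigma:=\{u\in\mathbb S:\text{some nonzero }\lambda\in\Lambda\text{ satisfies }\lambda_i\perp u_i\text{ for all }i\in\mathcal I_A\}.$$

**Proposition 4.1.** *Let $x^*$ be nondegenerate. If $\kappa=\infty$, then LICQ holds for (P2) at every root. Otherwise, LICQ fails at a root with $\mathcal I_E=\mathcal I_A$ and directions $u$ exactly when $u\in\Sigma$. In this case, $\Sigma$ is nonempty and has codimension $\max\{\kappa,0\}$ in $\mathbb S$.*

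*Proof.* LICQ fails when there are vectors in the kernels of the matrices $\operatorname{Arw}(y_i^*)$, not all zero, whose images under $Jg_i(x^*)^\top$ sum to zero. By Lemma 2.1(a), this means that

$$H^\top\mu+\sum_{i\in\mathcal I_E}A_i^\top\lambda_i=0,\qquad\lambda_i\perp u_i\ \ (i\in\mathcal I_E),$$

for some $(\mu,\lambda)\ne0$. Since $H^\top$ is injective with image $L^\perp$, this is equivalent to the existence of a nonzero $\lambda\in\Lambda_{\mathcal I_E}$ with $\lambda_i\perp u_i$. If $\kappa=\infty$, then $\Lambda=\{0\}$. So only the claim about the size of $\Sigma$ remains.

If $\kappa\le0$, some $\Lambda_S$ has dimension greater than $|S|$, and hence $\Sigma=\mathbb S$.

Let $1\le\kappa<\infty$. Consider the pairs $(\lambda,u)$ with $\lambda_i\perp u_i$ for all $i$, where $\lambda\in\Lambda$ is a unit vector whose nonzero blocks are exactly those in $S$. They form a set of dimension at most $\delta(S)-1+\dim\mathbb S-|S|$. Projecting and taking the union over $S$, we get $\dim\Sigma\le\dim\mathbb S-\kappa$.

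Conversely, let $S$ attain the minimum in Definition 2.2, and take $Z\subseteq S$ with $|Z|=\kappa$. Fix $u_i$, $i\notin Z$, arbitrarily. Since $|S\setminus Z|=\delta(S)-1$, some nonzero $\lambda\in\Lambda_S$ satisfies $\lambda_i\perp u_i$ for all $i\notin Z$. Every choice of $u_i\perp\lambda_i$, $i\in Z$, then gives a point of $\Sigma$. Thus all fibers of $\Sigma$ over $(u_i)_{i\notin Z}$ are nonempty and have codimension at most $\kappa$. ∎

We now consider perturbations of the slack equations, using the following standard notion (see [3]).

**Definition 4.2.** *The mapping $F$ is regular of order $\gamma>0$ at $(x^*,y^*)$ if*

$$\operatorname{dist}\big((x,y),F^{-1}(b)\big)\le C\|F(x,y)-b\|^\gamma$$

*for all $(x,y,b)$ near $(x^*,y^*,0)$.*

Regularity of order one is equivalent to LICQ [16]. Without LICQ, the Newton equation may have no solution. We will replace the lines $\mathbb Ru_i$ in that equation by thin double cones. The next two lemmas control the length of the resulting step.

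**Lemma 4.3.** *Given $N$ pairs $(\alpha_j,\beta_j)\in\mathbb R^2$, there is $\theta\in[1/2,1]$ such that $\max\{|\alpha_j|,|\beta_j|\}\le6N|\alpha_j+\theta\beta_j|$ for all $j$.*

*Proof.* Choose $\theta$ at distance at least $1/(5N)$ from each $-\alpha_j/\beta_j$ with $\beta_j\ne0$. This excludes a set of length at most $2/5$. Then $|\beta_j|\le5N|\alpha_j+\theta\beta_j|$, and $|\alpha_j|\le|\alpha_j+\theta\beta_j|+|\beta_j|$. ∎

**Lemma 4.4.** *Let $M^*=(M_i^*)_{i\in E}$ be a finite family of linear maps from a Euclidean space $X$ to Euclidean spaces, and let $k\ge1$ be an integer. Suppose that, for each $S\subseteq E$, the map $(M_i^*)_{i\in S}$ is surjective or has an image of codimension at most $|S|+1-k$.*

*Then there are a neighborhood of $M^*$ and a constant $C$ with the following property. For every $M$ in the neighborhood, all unit vectors $u_i$, every $v=(v_i)_{i\in E}$ and every $\tau\in(0,1]$, some $\xi\in X$ satisfies*

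$$v_i+M_i\xi\in D(u_i,\tau)\quad(i\in E),\qquad\|\xi\|\le C\tau^{-\lfloor|E|/k\rfloor}\|v\|.$$

*Proof.* We use induction on $|E|$, and we may assume that $\|v\|=1$. If $M^*$ is surjective, which includes $E=\emptyset$, nearby maps have uniformly bounded right inverses, and we solve $M\xi=-v$. Otherwise, the codimension $\delta$ of its image satisfies $1\le\delta\le|E|+1-k$. In particular, $\ell:=\lfloor|E|/k\rfloor\ge1$.

Let $X_0:=(\ker M^*)^\perp$. For $M$ near $M^*$, we have $\|\xi\|\le C\|M\xi\|$ on $X_0$. Consider the homogeneous linear system

$$t_0v_i+M_i\xi^1=t_iu_i,\qquad i\in E,\tag{4.1}$$

in the unknowns $\xi^1\in X_0$ and $t=(t_0,(t_i)_{i\in E})$. Its solution space has dimension at least $|E|+1-\delta\ge k$, and its solutions satisfy $\|\xi^1\|\le C\|t\|_\infty$. Hence their $t$-components form a subspace of dimension at least $k$.

Let $t$ be a vertex of the intersection of this subspace with the cube $\{\|t\|_\infty\le1\}$. At least $k$ entries of $t$ have modulus one, and the corresponding $\xi^1$ satisfies $\|\xi^1\|\le C$.

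*Case 1.* If $|t_0|=1$, take $\xi=\xi^1/t_0$.

*Case 2.* Otherwise, $Z:=\{i\in E:|t_i|=1\}$ has at least $k$ elements. We apply the induction hypothesis to $E\setminus Z$. There are finitely many such subsets, so the neighborhood and the constant can be chosen independently of $Z$. We obtain $\xi^2$ such that the vectors $z_i:=v_i+M_i\xi^2$, $i\in E$, satisfy

$$z_i\in D(u_i,\tau)\quad(i\notin Z),\qquad\|\xi^2\|+\max_{i\in E}\|z_i\|\le C\tau^{1-\ell}.$$

Apply Lemma 4.3 to the pairs $(1,\tau^{-\ell}t_0)$ and $(\langle z_i,u_i\rangle,\tau^{-\ell}t_i)$, $i\in E$. Put $\omega:=\theta\tau^{-\ell}$. Then $|1+\omega t_0|\ge1/C$, so the vector

$$\xi:=\frac{\xi^2+\omega\xi^1}{1+\omega t_0}$$

has norm at most $C\tau^{-\ell}$. By (4.1),

$$v_i+M_i\xi=\frac{z_i+\omega t_iu_i}{1+\omega t_0}.$$

The component of the numerator orthogonal to $u_i$ is $P_{u_i}z_i$. Its norm is at most $\tau|\langle z_i,u_i\rangle|$ if $i\notin Z$, and at most $C\tau\,|\tau^{-\ell}t_i|$ if $i\in Z$. By the choice of $\theta$, both bounds are at most $C\tau|\langle z_i,u_i\rangle+\omega t_i|$.

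Therefore $v_i+M_i\xi\in D(u_i,C'\tau)$ for all $i$, where $C'\ge1$ is independent of $M$, $u$, $v$ and $\tau$. Replacing $\tau$ by $\tau/C'$ completes the induction. ∎

**Proposition 4.5.** *Let $x^*$ be nondegenerate, let $1\le\kappa<\infty$, and put $\ell:=\lfloor a/\kappa\rfloor$. For every root $y^*$, the mapping $F$ is regular of order $1/(2\ell)$ at $(x^*,y^*)$. If $g$ is affine and $\mathcal I_B=\emptyset$, it is regular of order $1/(\ell+1)$.*

*Proof.* Let $(x,y,b)$ be near $(x^*,y^*,0)$. Put $e:=F(x,y)-b$ and $\varepsilon:=\|e\|$, and assume that $\varepsilon>0$. For $i\in\mathcal I_E$, let $(s_i,t_i,u_i)$ be the coordinates of $y_i$ from Lemma 2.1(c). We construct a nearby point with a smaller residual, using a parameter $\tau\in(0,1]$ to be fixed later. All constants are independent of $(x,y,b)$ and $\tau$.

*Step 1: the direction.* For $\xi=(d,(w_i)_{i\in\mathcal I_B})$, define

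$$G\xi:=\Big(\big(Jg_i(x)d\big)_{i\in\mathcal I_0},\ \big(Jg_i(x)d-2y_i\circ w_i\big)_{i\in\mathcal I_B}\Big),\qquad B_i\xi:=J\bar g_i(x)d\quad(i\in\mathcal I_E).$$

For $i\in\mathcal I_B$, Lemma 2.1(a) shows that the image of $\operatorname{Arw}(y_i^*)$ is $n_i^\perp$, where $n_i:=(1,-\bar g_i(x^*)/\|\bar g_i(x^*)\|)$. The corresponding row of $H$ is $n_i^\top Jg_i(x^*)$. So, at $(x^*,y^*)$, the map $G$ is surjective by nondegeneracy, and the $d$-components of its kernel form $L$.

Consequently, $G^+:=G^\top(GG^\top)^{-1}$ and $\Pi:=I-G^+G$ are continuous near $(x^*,y^*)$. At that point, the image of $(B_i\Pi)_{i\in S}$ is $A_SL$. Thus Lemma 4.4 applies to $M_i:=B_i\Pi$, with $E=\mathcal I_E$ and $k=\kappa$.

Let $\hat e$ consist of the blocks of $e$ in $\mathcal I_0\cup\mathcal I_B$. Let $\eta$ be the vector given by Lemma 4.4 for $v_i:=\bar e_i-B_iG^+\hat e$. Then $\xi:=\Pi\eta-G^+\hat e$ satisfies

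$$G\xi=-\hat e,\qquad z_i:=\bar e_i+B_i\xi\in D(u_i,\tau)\quad(i\in\mathcal I_E),\tag{4.2}$$

and the norms of $\xi$ and $z_i$ are at most $C\varepsilon\tau^{-\ell}$.

*Step 2: the new point.* Choose $\theta\in[1/2,1]$ by Lemma 4.3 for the pairs $(t_i,\langle z_i,u_i\rangle)$, $i\in\mathcal I_E$. Then $t_iu_i+\theta z_i\in D(u_i,C\tau)$. By (2.1), we can write

$$t_iu_i+\theta z_i=t_i'u_i',\qquad\|u_i'-u_i\|\le C\tau,\qquad|t_i'-t_i|\le2\|z_i\|.$$

Set $x':=x+\theta d$, and define $y'$ as follows.

- For $i\in\mathcal I_0$, let $y_i':=y_i$.
- For $i\in\mathcal I_B$, let $y_i':=y_i+\theta w_i$.
- For $i\in\mathcal I_I\setminus\mathcal I_E$, let $y_i'$ be the square root of $g_i(x')-b_i$ near $y_i^*$ given by the inverse function theorem.
- For $i\in\mathcal I_E$, let $y_i'$ have coordinates $(g_{i0}(x')-b_{i0},\,t_i',\,u_i')$.

These vectors are well defined when $\tau$ and $\varepsilon\tau^{-\ell}$ are small, and

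$$\|(x',y')-(x,y)\|\le C(\tau+\varepsilon\tau^{-\ell}).\tag{4.3}$$

The new residual vanishes in the blocks $\mathcal I_I\setminus\mathcal I_E$, and in the first entries of the blocks $\mathcal I_E$. By (4.2), it equals $(1-\theta)\hat e+O(\|\xi\|^2)$ in the blocks $\mathcal I_0\cup\mathcal I_B$. For $i\in\mathcal I_E$, we have $\bar g_i(x)-\bar b_i=t_iu_i+\bar e_i$, and so

$$\bar g_i(x')-\bar b_i-t_i'u_i'=\bar e_i+\theta B_i\xi-\theta z_i+O(\|\xi\|^2)=(1-\theta)\bar e_i+O(\|\xi\|^2).$$

Hence, for a fixed constant $C_1>0$,

$$\|F(x',y')-b\|\le\varepsilon/2+C_1\varepsilon^2\tau^{-2\ell}.\tag{4.4}$$

If $g$ is affine and $\mathcal I_B=\emptyset$, the last term is absent.

*Step 3: iteration.* In the general case, let $\gamma:=1/(2\ell)$ and $\tau:=(4C_1\varepsilon)^\gamma$. In the special case, let $\gamma:=1/(\ell+1)$ and $\tau:=\varepsilon^\gamma$. Since $\ell\ge1$, in both cases $\tau+\varepsilon\tau^{-\ell}\le C\varepsilon^\gamma$ for small $\varepsilon$. By (4.3) and (4.4), the step has length at most $C\varepsilon^\gamma$ and leaves a residual of norm at most $3\varepsilon/4$.

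Repeat the construction, stopping if the residual vanishes. The step lengths sum to at most $C\varepsilon^\gamma\sum_{j\ge0}(3/4)^{j\gamma}$. If the initial triple is close enough to $(x^*,y^*,0)$, all iterates remain in the neighborhood where the estimates hold. They converge to a point of $F^{-1}(b)$ within distance $C\varepsilon^\gamma$ of $(x,y)$. ∎

Neither order can be improved.

**Proposition 4.6.** *Let $1\le k\le a$ be integers and $\ell:=\lfloor a/k\rfloor$. There are an affine $g$, a nondegenerate feasible point with $|\mathcal I_A|=a$ and $\kappa=k$, and a root at which $F$ is not regular of any order greater than $1/(2\ell)$. There is also such an example with $\mathcal I_B=\emptyset$ and with $1/(\ell+1)$ in place of $1/(2\ell)$.*

*Proof.* Let $Q$ be a $k\times k$ matrix all of whose square submatrices are nonsingular, such as the Hilbert matrix. Take variables $x^1,\dots,x^{\ell+1}\in\mathbb R^k$ and $\ell$ layers of $k$ constraints,

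$$g_{(j,i)}(x):=\big(1,\ x^j_i,\ (Qx^{j+1})_i\big),\qquad j=1,\dots,\ell,\quad i=1,\dots,k.$$

Add $a-k\ell$ constraints of the form $(1,x',x'')$, each with two new variables. Finally, let $\phi(x):=\langle\mathbf 1,Qx^{\ell+1}\rangle$, where $\mathbf 1$ is the vector of ones, and add one of the constraints

$$\text{(i)}\ \ \big(1+\phi(x),\,1-\phi(x),\,2x^1\big)\in\mathcal K_r\subset\mathbb R^{k+2},\qquad\qquad\text{(ii)}\ \ \phi(x)\in\mathbb R_+.$$

In both cases, $x^*=0$ is nondegenerate, $|\mathcal I_A|=a$ and $L=\ker\phi$. In case (ii), $\mathcal I_B=\emptyset$.

Let us show that $\kappa=k$. The elements of $\Lambda$ vanish on the $a-k\ell$ added blocks, and their other blocks are

$$\lambda_{(j,i)}=\big(-(Q^\top\mu^{j-1})_i,\ \mu^j_i\big),\qquad\mu^0=0,\quad\mu^1,\dots,\mu^{\ell-1}\in\mathbb R^k,\quad\mu^\ell\in\mathbb R\mathbf 1.$$

The last layer supports a nonzero element, so $\kappa\le k$.

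Now let $\delta(S)>0$. Let $s_j$ be the number of elements of $S$ in layer $j$, and let $p_j$ be the dimension of the space of vectors $\mu^j$ arising from $\Lambda_S$. Then $p_j\le s_j$ and $\delta(S)\le\sum_jp_j$. Consider the largest $j$ with $p_j>0$.

- If $j=\ell$, then $s_\ell-p_\ell=k-1$.
- If $j<\ell$, then $\mu^j$ is supported on $s_j$ given entries, and $Q^\top\mu^j$ vanishes on $k-s_{j+1}$ given entries. All submatrices of $Q$ have full rank, so $p_j\le s_j+s_{j+1}-k$. Moreover, $p_{j+1}=0$.

In either case $|S|-\delta(S)\ge k-1$. Hence $\kappa=k$.

Choose a root with $y^*_{(j,i)}=(0,1,0)$ for all $j$ and $i$. Let $b$ be the perturbation that replaces $\phi$ by $\phi-\varepsilon$ in the last constraint, where $\varepsilon>0$, so that $\|b\|\le2\varepsilon$. Suppose that $F(x,y)=b$ at distance $\tau\le1/2$ from $(0,y^*)$. Then $|(Qx^{j+1})_i|\le2\tau|x^j_i|$, which gives $|\phi(x)|\le C\tau^\ell\|x^1\|$. In case (i),

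$$\varepsilon\le\phi(x)-\|x^1\|^2\le C\tau^{2\ell}.$$

In case (ii), $\varepsilon\le\phi(x)\le C\tau^{\ell+1}$. Letting $\varepsilon\to0$ proves both claims. ∎

Below the threshold $\kappa=1$, the perturbed equations may have no nearby solution at all.

**Proposition 4.7.** *Let $g$ be affine, $\mathcal I_0=\mathcal I_B=\emptyset$ and $\kappa\le0$. Then there are a root $y^*$, a neighborhood $\mathcal N$ of $y^*$ and a vector $b$ such that, for every $\varepsilon\ne0$, the system $F(x,y)=\varepsilon b$ has no solution with $y\in\mathcal N$.*

*Proof.* Take $S$ with $\delta(S)>|S|$. Then $\operatorname{im}A_S+U_S\ne V_S$ for all directions $u$. Choose $u^*$ maximizing the dimension of this subspace, and choose $v\in V_S$ outside it. Since rank is lower semicontinuous, $v\notin\operatorname{im}A_S+U_S$ for all $u$ near $u^*$.

Let $y_i^*$ be equatorial with direction $u_i^*$, and let $\bar b_i=v_i$, for $i\in S$. A solution with $y$ near $y^*$ would give $\varepsilon v_i=A_i(x-x^*)-2y_{i0}\bar y_i$ for all $i\in S$, which is impossible. ∎

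This converse does not extend to all nonlinear constraints, as $g(x)=(1,x_1^3,x_2^3)$ shows. We can now collect the results.

**Theorem 4.8.** *Let $g$ be $C^2$, and let $x^*$ be a feasible point of (P1) with $a$ axial constraints and axial index $\kappa$.*

*(a) Assume Robinson's constraint qualification and $A_i\ne0$ for all $i\in\mathcal I_A$. Then $\kappa\ge2$ if and only if, for every $C^1$ objective and every root $y^*$, local minimality of $(x^*,y^*)$ in (P2) implies that $x^*$ is a KKT point of (P1).*

*(b) Assume nondegeneracy. Then LICQ holds at all roots if and only if $\kappa=\infty$. Otherwise, the directions at which it fails form a set of codimension $\max\{\kappa,0\}$ in $\mathbb S$.*

*(c) Assume nondegeneracy and $1\le\kappa<\infty$. Then $F$ is regular of order $1/(2\lfloor a/\kappa\rfloor)$ at every root. For each $a$ and $\kappa$, no larger order holds in general, even for affine $g$.*

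*(d) Assume that $g$ is affine and $x^*$ is strictly feasible. Then $F$ is regular of some positive order at every root if and only if $\kappa\ge1$.*

*Proof.* Item (a) combines Propositions 3.2 and 3.4, and (b) is Proposition 4.1. Item (c) combines Propositions 4.5 and 4.6. Item (d) follows from (b), (c) and Proposition 4.7. ∎

## 5 Examples

**Example 5.1.** In [4, Example 4.3], we have $g(x)=(2+x_1,\ x_1-x_2^2,\ -x_1+x_3^3)$ and $x^*=0$. Here $\Lambda=\mathbb R(1,1)$ and $a=\kappa=1$. So LICQ fails exactly at the two roots $\pm(0,1,-1)$, and $F$ is still regular of order $1/2$ there. Moreover, for a suitable strongly convex objective, (P2) has a local minimizer over $x^*$ although $x^*$ is not a KKT point.

**Example 5.2.** Two linear inequalities with ellipsoidal uncertainty give the constraints

$$\|R_ix\|\le\beta_i-\langle c_i,x\rangle,\qquad i=1,2.$$

Suppose that $\beta_i>0$, that $R_i\in\mathbb R^{n\times n}$ is invertible, and that $n\ge2$. The origin is strictly feasible, and $\kappa(0)=3-n$.

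Choose equatorial roots such that $R_1^{-1}u_1$ and $R_2^{-1}u_2$ are not parallel. Since $R_ix=2y_{i0}\bar y_i$, every nearby feasible point of (P2) has $x=0$. We thus obtain a local minimizer of (P2) for *every* objective. For $n\ge3$, LICQ also fails at every root with both blocks equatorial.

The last example has an explicit global criterion. Consider a finite simple graph with a variable point $x_v\in\mathbb R^p$, $p\ge2$, at each vertex. For each edge $vw$, impose $\|x_v-x_w\|\le c_{vw}$ through $g_{vw}(x):=(c_{vw},x_v-x_w)$, where $c_{vw}>0$. Let $\nu(S)$ be the number of vertices incident to an edge set $S$.

**Corollary 5.3.** *For Lebesgue almost all bounds $c$, the following statements are equivalent.*

*(a) For every convex $C^1$ objective, all local minimizers of (P2) are global.*

*(b) Every nonempty edge set $S$ satisfies $(p-1)|S|\le p\,\nu(S)-p-1$.*

*The implication from (a) to (b) holds for all positive bounds.*

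*Proof.* Here $A_Sx=(x_v-x_w)_{vw\in S}$. If $S$ has $q$ connected components, then $\operatorname{rank}A_S=p(\nu(S)-q)$. By considering the components separately, we see that (b) is equivalent to

$$\operatorname{rank}A_S\ge(p-1)|S|+1\quad\text{for all nonempty }S.\tag{5.1}$$

At $x=0$, all constraints are axial and none is active. By (2.2), condition (5.1) says that $\kappa(0)\ge2$. So (a) implies (b), by Corollary 3.5.

For disjoint edge sets $Z$ and $B$, consider the map $x\mapsto(\|x_v-x_w\|^2)_{vw\in B}$ on $\ker A_Z$. By Sard's theorem, for almost all $c$, the vector $(c_{vw}^2)_{vw\in B}$ is a regular value for each of these finitely many maps.

Fix such a $c$ and a feasible point, and take $Z=\mathcal I_A$ and $B=\mathcal I_B$. Since $\mathcal I_0=\emptyset$, the restriction of $H$ to $\ker A_Z$ is surjective. Hence $L+\ker A_Z$ is the whole space, and $A_SL=\operatorname{im}A_S$ for all $S\subseteq\mathcal I_A$. Thus (5.1) gives $\kappa\ge2$ at every feasible point, and Corollary 3.5 yields (a). ∎

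For $p=2$, condition (b) reads $|S|\le2\nu(S)-3$, which is Laman's condition from rigidity theory [7]. The same count governs whether all edge directions can be prescribed generically [13, 18]. In particular, the complete graph on four vertices produces spurious local minimizers in the plane for some linear objective. For $p\ge3$, a triangle already does so.

## 6 Conclusions

In the squared slack reformulation of NSOCP, inactive constraints can create local minimizers and destroy stability. Under the assumptions of Theorem 4.8, both effects are measured by the axial index, which at nondegenerate points gives the codimension of the roots violating LICQ. Codimension one suffices for Hölder stability, with a sharp explicit order. Codimension two is exactly what is needed to recover KKT points from local minimizers.

Two questions remain open. We proved that $\kappa\ge1$ is necessary for stability only for affine constraints at strictly feasible points, and we do not have an exact criterion when some constraints are active. It would also be interesting to find the corresponding index for symmetric matrix slacks, where the spheres of square roots are replaced by Grassmannians.
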